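# Characteristic Functions in Localized Wavelet Bases: the Sharp Peak Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

The critical moment orders of a distribution can be read from one wavelet coefficient per scale of its characteristic function. Gonçalvès and Riedi obtained this reduction for semi-definite wavelets, for which the coefficient at the origin dominates all others, and remarked that their theory extends to orthogonal wavelets. This paper determines how much of that domination survives in a basis.

Suppose that a real, integrable wavelet with $\int|t|\psi^2<\infty$ generates a Riesz basis with bounds $A\le B$, for an integer dilation and the usual grid through the origin. Then the coefficient at the origin can dominate only up to a factor of at least $\sqrt{1+A/B}$. For dyadic bases we attain this value for every ratio $A/B$. Thus the best constant for such orthonormal wavelets is $\sqrt2$, and an extremal wavelet recovers both critical orders of any distribution without an atom at zero. A logarithmic integral describes exactly which concave decay rates are compatible with a finite constant in a dyadic orthonormal basis. Compact support and exponential decay are excluded.

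## 1 Introduction

Before moments are estimated from heavy tailed data, one needs to know which of them exist. For a random variable $X$ the answer is given by the critical orders

$$\lambda^+=\sup\{r\ge0:\mathbb E|X|^r<\infty\},\qquad \lambda^-=\inf\{r\le0:\mathbb E|X|^r<\infty\}.$$

Gonçalvès and Riedi (2005) estimate both through the characteristic function $\phi$ of $X$. For a real, integrable wavelet $\psi$ with Fourier transform $\Psi(x)=\int\psi(u)e^{-iux}du$, put

$$W(t,s)=\int \operatorname{Re}\phi(u)\,\frac1s\,\psi\Big(\frac{u-t}{s}\Big)du=\mathbb E\operatorname{Re}\big[\Psi(sX)e^{-itX}\big].\tag{1}$$

They call $\psi$ *semi-definite* if $\Psi$ is real and of one sign. Their Lemma 4 states that then $|W(t,s)|\le|W(0,s)|$. This inequality allows them to discard every position but the origin. In their footnote 2 they add that the theory carries over to real orthogonal wavelets.

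We show that a basis always loses a factor in this inequality, and we compute the least possible loss. Define the *peak constant* $K(\psi)\in[1,\infty]$ as the infimum of all finite $K$ such that

$$|W(ks,s)|\le K\,|W(0,s)|\tag{2}$$

for all distributions, all $s>0$ and all integers $k$. The positions $ks$ are those used by a wavelet basis. Call $\psi\in L^2$ *localized* if

$$\int|t|\,|\psi(t)|^2dt<\infty.\tag{3}$$

Every admissible wavelet of Gonçalvès and Riedi is integrable and localized. For real wavelets with these two properties, our findings are as follows.

- If $\psi$ generates a Riesz basis with integer dilation and bounds $A\le B$, then $K(\psi)\ge\sqrt{1+A/B}$. With several generators, the bound holds for at least one of them (Theorem 5).
- For every ratio $A/B\in(0,1]$, an explicit band-limited dyadic wavelet attains the bound (Theorem 6).
- Let $w\ge0$ be concave and non-decreasing. A dyadic orthonormal wavelet with $K(\psi)<\infty$ and $\int|\psi|e^{w(|t|)}dt<\infty$ exists if and only if $\int_1^\infty w(t)t^{-2}dt<\infty$ (Theorem 8).

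The lower bound rests on a parity theorem. If each localized generator of a wavelet Riesz basis is even or odd, then exactly half of them are even (Theorem 4).

## 2 Background

This section reviews earlier work, expresses $K(\psi)$ through $\Psi$, and lists the facts used without proof.

### 2.1 Symmetry and Phase of Wavelets

For a dyadic orthonormal wavelet, the characterizing equations in Hernández and Weiss (1996, Ch. 7) force a non-negative $\Psi$ to be an indicator function. The exclusion of $K=1$ for integrable orthonormal wavelets is therefore not new. Gu and Han (2002) study which phases, in particular linear ones, an orthonormal wavelet may have. Daubechies (1992, Ch. 8) shows that Haar's is the only real, compactly supported orthonormal wavelet with an axis of symmetry or antisymmetry. She also constructs symmetric biorthogonal wavelets, centered at half-integers. These results do not give the smallest sector that can contain the values of $\Psi$, which is what (2) asks for.

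The dual of a wavelet Riesz basis need not be a wavelet system, so we cannot start from a pair of filters. Like Bownik (2003), we work with the orthogonal complement of the fine scales. That localization makes a dimension function constant is an idea of Lemarié-Rieusset (1992) and Auscher (1995). Mean oscillation has replaced continuity before in Balian–Low theorems (Gautam, 2008). Counting parities at the frequencies $0$ and $\pi$ is familiar for Wannier functions (Kohn, 1959). Our examples change the phase of Meyer's wavelet, whose subexponentially decaying versions are due to Dziubański and Hernández (1998).

### 2.2 The Peak Constant

**Lemma 1** *Let $\psi$ be real and integrable and $1\le K<\infty$. Then (2) holds if and only if, possibly after replacing $\psi$ by $-\psi$,*

$$|\Psi(x)|\le K\operatorname{Re}\Psi(x)\quad\text{for all }x.\tag{4}$$

*In that case (2) holds for all real $k$.*

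In particular, $K(\psi)=1$ exactly for semi-definite wavelets.

**Proof**
Sufficiency follows from (1). For necessity take $s=1$ and $X=x$ constant, with $x/\pi$ irrational. The supremum over $k$ in (2) gives $|\Psi(x)|\le K|\operatorname{Re}\Psi(x)|$, and continuity extends this to all $x$.

Suppose that $\operatorname{Re}\Psi(x_1)>0>\operatorname{Re}\Psi(x_2)$. After moving these points slightly, the four numbers $e^{\pm ix_1},e^{\pm ix_2}$ are distinct. Some distribution on $\{x_1,x_2\}$ has $W(0,1)=0$. But $k\mapsto W(k,1)$ is a non-trivial combination of four distinct geometric sequences, so it does not vanish identically. This contradicts (2). ♢

### 2.3 Bases, Fibers and Decay

Fix an integer $M\ge2$ and $\psi^1,\dots,\psi^L\in L^2(\mathbb R)$. For $j,k\in\mathbb Z$ put $\psi^l_{j,k}(t)=M^{j/2}\psi^l(M^jt-k)$. For a real integrable generator, the inner product of $\operatorname{Re}\phi$ with $\psi_{j,k}$ is $s^{1/2}W(ks,s)$, where $s=M^{-j}$. The term *dyadic* will mean $M=2$ and $L=1$.

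Let $Sc=\sum c^l_{j,k}\psi^l_{j,k}$. The system is a *Riesz basis with bounds* $0<A\le B$ if $S$ maps $\ell^2$ onto $L^2$ and $A\|c\|^2\le\|Sc\|^2\le B\|c\|^2$. With $m_{l,j}(x)=\sum_kc^l_{j,k}e^{-ikx}$ we have

$$\widehat{Sc}(x)=\sum_{l,j}M^{-j/2}\,\Psi^l(M^{-j}x)\,m_{l,j}(M^{-j}x),\qquad \|c\|^2=\frac1{2\pi}\sum_{l,j}\int_0^{2\pi}|m_{l,j}|^2.\tag{5}$$

The *fiber* of $f\in L^2$ at $x$ is the sequence $(\hat f(x+2\pi n))_{n\in\mathbb Z}$. We use four known facts.

**(F1)** (Bownik, 2000b) Let $U$ be the closed span of the integer translates of a countable family in $L^2$. Let $U(x)$ be the closed span of the fibers of that family. Then $U(x)$ is measurable in $x$, and the orthogonal projection onto $U$ acts on fibers as the projection onto $U(x)$. The translates form a Riesz basis of $U$ with bounds $A,B$ if and only if the fibers form one of $U(x)$, with the same bounds, for almost every $x$.

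**(F2)** (Bownik, 2000a) If $\eta^1,\dots,\eta^L$ generate an orthonormal basis, then $\sum_l\sum_{j\in\mathbb Z}|\hat\eta^l(M^jx)|^2=1$ almost everywhere.

In the next two facts, $w\ge0$ is concave and non-decreasing on $[0,\infty)$.

**(F3)** (Beurling; see Koosis, 1988, §VII.B) Suppose that $\int_1^\infty w(t)t^{-2}dt=\infty$ and $\int|f|e^{w(|t|)}dt<\infty$. If $\hat f$ vanishes on a set of positive measure, then $f=0$.

**(F4)** (Ingham, 1934) If $\int_1^\infty w(t)t^{-2}dt<\infty$, then every interval $[-a,a]$, $a>0$, supports an even probability density whose Fourier transform is $O(e^{-w(|t|)})$.

## 3 A Lower Bound for Wavelet Bases

Throughout this section, $\psi^1,\dots,\psi^L$ are localized and generate a Riesz basis with bounds $A,B$. Statements about fibers hold almost everywhere, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

### 3.1 The Complement of the Fine Scales

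Let $U_n$ be the closed span of the $\psi^l_{j,k}$ with $j\ge n$. For $j\ge0$ and $0\le r<M^j$ define

$$v_{l,j,r}(x)=\Big(\Psi^l\big(M^{-j}(x+2\pi n)\big)\,\mathbf 1\{n\equiv r \bmod M^j\}\Big)_{n\in\mathbb Z}.$$

The basis of $U_0$ consists of the integer translates of the $\psi^l_{j,k}$ with $j\ge 0$ and $0\le k<M^j$. The fiber of such a function is

$$M^{-j/2}\sum_re^{-ikM^{-j}(x+2\pi r)}\,v_{l,j,r}(x).$$

For fixed $l,j$ the coefficients here form a unitary matrix. By (F1), the operator $T(x)$ with columns $v_{l,j,r}(x)$ therefore satisfies

$$A\|z\|^2\le\|T(x)z\|^2\le B\|z\|^2.\tag{6}$$

Let $V(x)$ consist of the $L$ columns with $j=0$, and $T_1(x)$ of the others. The ranges of $T$ and $T_1$ are $U_0(x)$ and $U_1(x)$. Let $P(x)$ and $P_1(x)$ be the projections onto their orthogonal complements, and put

$$H=P_1-P,\qquad G=P_1V.$$

Since $\|Gz\|$ is the distance from $Vz$ to the range of $T_1$, (6) gives $\|Gz\|^2\ge A\|z\|^2$. Moreover, $H$ is the projection onto the range of $G$, so it has rank $L$.

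Replacing $x$ by $x+2\pi$ shifts the rows of $T$ and permutes the columns at each level. The entries of $P(x)$ and $H(x)$ can thus be written as $p(x+2\pi n,x+2\pi n')$ and $h(x+2\pi n,x+2\pi n')$.

**Lemma 2** *For $x-y\in2\pi\mathbb Z$,*

$$p(x,y)+h(x,y)=\begin{cases}p(x/M,y/M)&\text{if }x-y\in2\pi M\mathbb Z,\\0&\text{otherwise.}\end{cases}\tag{7}$$

*Moreover, $d(x)=\operatorname{rank}P(x)$ is integrable over $[0,2\pi]$.*

**Proof**
Each column of $T_1(x)$ is supported on one residue class $n=r+Mn'$ with $0\le r<M$. As sequences in $n'$, the columns on that class are exactly the columns of $T((x+2\pi r)/M)$. Hence $P_1(x)$ is the direct sum of the $M$ projections $P((x+2\pi r)/M)$. This is (7).

Orthonormalizing the columns of $G$ gives the fibers of functions $\eta^1,\dots,\eta^L$. By (F1), their integer translates form an orthonormal basis of $U_0\ominus U_1$. The spaces $U_n$ are dilates of one another. Because we started from a Riesz basis, they have trivial intersection and dense union. So the $\eta^l$ generate an orthonormal basis of $L^2$, and (F2) reads

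$$\sum_{j\in\mathbb Z}h(M^jx,M^jx)=1.$$

Iterating (7) on the diagonal gives

$$p(x,x)+\sum_{j=0}^{n-1}h(M^{-j}x,M^{-j}x)=p(M^{-n}x,M^{-n}x)\le1.$$

Thus $p(x,x)\le\sum_{j\ge1}h(M^jx,M^jx)$. Since $\int_{\mathbb R}h(x,x)dx=2\pi L$, we obtain

$$\int_0^{2\pi}d(x)\,dx=\int_{\mathbb R}p(x,x)\,dx\le\frac{2\pi L}{M-1}.\qquad♢$$

Localization enters only through the next lemma, which rules out jumps of the fibers.

**Lemma 3** *We have $d(x)=L/(M-1)$ almost everywhere. For every $x_0\in\mathbb R$,*

$$\frac1\delta\int_0^\delta\|G(x_0+\varepsilon)-G(x_0-\varepsilon)\|_{\rm HS}^2\,d\varepsilon\to0\quad\text{as }\delta\to0^+.\tag{8}$$

**Proof**
We first show that $F=T,P,P_1,G$ all satisfy

$$\int_0^{2\pi}\|F(x+u)-F(x)\|_{\rm HS}^2\,dx=o(|u|)\quad\text{as }u\to0.\tag{9}$$

In each case the integrand is $2\pi$-periodic. For $F=T$, Plancherel's identity turns the left side into

$$2\pi\sum_l\int|\psi^l(t)|^2\sum_{j\ge0}M^j\big|e^{-iM^{-j}ut}-1\big|^2dt.$$

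The inner sum is at most $\sum_jM^j\min(4,M^{-2j}|ut|^2)\le10|ut|\min(1,|ut|)$. So (9) follows from (3) by dominated convergence. It then also holds for the submatrices $T_1$ and $V$.

Let $T,T'$ be two values of $T(\cdot)$, with range projections $Q,Q'$. The operator $T^\dagger=(T^*T)^{-1}T^*$ has norm at most $A^{-1/2}$, and

$$(I-Q')Q=(I-Q')(T-T')T^\dagger.$$

The same holds with the roles exchanged. Since $Q-Q'=(I-Q')Q-\big((I-Q)Q'\big)^*$, we get

$$\|Q-Q'\|_{\rm HS}\le2A^{-1/2}\|T-T'\|_{\rm HS}.$$

This proves (9) for $P$, and likewise for $P_1$. It follows for $G=P_1V$ because $\|V\|\le\sqrt B$.

Projections $P,P'$ of finite ranks $d,d'$ satisfy

$$\|P-P'\|_{\rm HS}^2=d+d'-2\operatorname{tr}(PP')\ge|d-d'|.$$

Hence $\omega(u)=\int_0^{2\pi}|d(x+u)-d(x)|dx$ is $o(|u|)$. As $\omega(u)\le n\,\omega(u/n)$ for all $n$, it vanishes, and $d$ is constant. The direct sum in the proof of Lemma 2 gives $d+L=Md$.

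Finally, let $I=(x_0-\delta,x_0+\delta)$ and let $\bar G$ be the mean of $G$ over $I$. The expression in (8) is at most

$$\frac2\delta\int_I\|G-\bar G\|_{\rm HS}^2=\frac1{2\delta^2}\int_I\int_I\|G(x)-G(y)\|_{\rm HS}^2\,dx\,dy.$$

Integrating (9) over $|u|<2\delta$ shows that the double integral is $o(\delta^2)$. ♢

### 3.2 Even and Odd Wavelets

**Theorem 4** *Let localized functions $\psi^1,\dots,\psi^L$ generate a Riesz basis with integer dilation $M\ge2$. If $\psi^l(-t)=\sigma_l\psi^l(t)$ with $\sigma_l=\pm1$, then $\sum_l\sigma_l=0$.*

The power of $|t|$ in (3) cannot be lowered. The Shannon wavelet, with $\Psi=\mathbf 1\{\pi\le|x|\le2\pi\}$, is even and orthonormal, and $\int|t|^\beta\psi^2<\infty$ for $0\le\beta<1$.

**Proof**
For $e\in\{0,1\}$ let $J_e$ be the unitary reflection $(J_ez)_n=z_{-n-e}$. Define

$$\tau_p(\varepsilon)=\sum_{e=0}^1\operatorname{tr}\big(J_eP(e\pi+\varepsilon)\big)=\sum_{n\in\mathbb Z}p(\varepsilon+\pi n,\varepsilon-\pi n),$$

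and define $\tau_h$ in the same way from $H$. The series converge absolutely because the ranks are finite. By Lemma 3, $|\tau_p|\le2L/(M-1)$.

Apply (7) with $x=\varepsilon+\pi n$ and $y=\varepsilon-\pi n$, and sum over $n$. Only multiples of $M$ contribute on the right, so

$$\tau_p(\varepsilon/M)-\tau_p(\varepsilon)=\tau_h(\varepsilon).\tag{10}$$

We now evaluate $\tau_h$ near zero. By the symmetry of $\Psi^l$,

$$J_e\,v_{l,j,r}(e\pi+\varepsilon)=\sigma_l\,v_{l,j,r'}(e\pi-\varepsilon),\qquad r'\equiv-r-e \bmod M^j.$$

Hence $J_eP_1(e\pi+\varepsilon)=P_1(e\pi-\varepsilon)J_e$. With $G_\pm=G(e\pi\pm\varepsilon)$ and $\Lambda=\operatorname{diag}(\sigma_l)$, this gives $J_eG_+=G_-\Lambda$.

Put $G_+^\dagger=(G_+^*G_+)^{-1}G_+^*$. Then $H(e\pi+\varepsilon)=G_+G_+^\dagger$, $G_+^\dagger G_+=I$ and $\|G_+^\dagger\|_{\rm HS}\le\sqrt{L/A}$. Therefore

$$\big|\operatorname{tr}(J_eH(e\pi+\varepsilon))-\operatorname{tr}\Lambda\big|=\big|\operatorname{tr}\big((G_--G_+)\Lambda G_+^\dagger\big)\big|\le\sqrt{L/A}\,\|G_--G_+\|_{\rm HS}.$$

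By (8), the mean of $\tau_h$ over $(0,\delta)$ tends to $2\operatorname{tr}\Lambda$.

Let $a_n$ be the mean of $\tau_p$ over $(0,M^{-n})$. By (10), $a_{n+1}-a_n\to2\operatorname{tr}\Lambda$. Since the sequence $a_n$ is bounded, $\operatorname{tr}\Lambda=0$. ♢

In particular, no derivative of a centered Gaussian, of any order or width, generates such a basis. The even derivatives are the wavelets recommended by Gonçalvès and Riedi.

### 3.3 The Bound

We make Theorem 4 quantitative by showing that a small odd part can be removed without destroying the basis.

**Theorem 5** *Let real, integrable, localized functions $\psi^1,\dots,\psi^L$ generate a Riesz basis with integer dilation $M\ge2$ and bounds $A,B$. Then*

$$\max_lK(\psi^l)\ge\sqrt{1+A/B}.\tag{11}$$

**Proof**
We may assume that $K=\max_lK(\psi^l)$ is finite. Put $\kappa=\sqrt{K^2-1}$. Changing the sign of a generator affects neither side of (11), so by Lemma 1 we may assume

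$$|\operatorname{Im}\Psi^l|\le\kappa\operatorname{Re}\Psi^l\quad\text{for all }l.$$

The even and odd parts of $\psi^l$ have Fourier transforms $\operatorname{Re}\Psi^l$ and $i\operatorname{Im}\Psi^l$. Let $S_e$ and $S_o$ be their synthesis operators, so that $S=S_e+S_o$. The reflected generators $\psi^l(-t)$ give a Riesz basis with the same bounds. Averaging its synthesis operator with $S$ shows that $\|S_e\|\le\sqrt B$.

Given a finitely supported $c$, define $c'$ by replacing each $m_{l,j}$ in (5) with $|m_{l,j}|$. Then $\|c'\|=\|c\|$, and (5) gives $|\widehat{S_oc}|\le\kappa\,\widehat{S_ec'}$ almost everywhere. Consequently $\|S_o\|\le\kappa\sqrt B$.

If $\kappa<\sqrt{A/B}$, then $\|S^{-1}S_o\|<1$, so $S_e=S-S_o$ is invertible. The even parts are localized and would then generate a Riesz basis. This contradicts Theorem 4. ♢

## 4 Extremal Wavelets

We now show that (11) is attained, and ask how fast an extremal wavelet can decay. All bases in this section are dyadic.

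### 4.1 Construction

Let $q$ be a smooth, even probability density supported in $[-\pi/8,\pi/8]$, with distribution function $R$. For $0<\gamma\le\pi/4$ set

$$\Omega(x)=\frac\pi2\big[R(x-\pi)-R(x/2-\pi)\big],\qquad \theta=\gamma\,q*\big(\mathbf 1_{[0,3\pi/2]}-\mathbf 1_{[3\pi/2,3\pi]}\big),$$

$$\Psi(x)=e^{i\theta(x)}\sin\Omega(x)\quad(x\ge0),\qquad\Psi(-x)=\overline{\Psi(x)}.\tag{12}$$

Then $\psi$ is a real Schwartz function. The transform $\Psi$ vanishes unless $7\pi/8<|x|<9\pi/4$, so all moments of $\psi$ vanish. Also, $|\Psi(x)|=1$ for $9\pi/8\le|x|\le7\pi/4$.

**Theorem 6** *The wavelet (12) generates a dyadic Riesz basis with bounds $A=2\sin^2\gamma$ and $B=2\cos^2\gamma$, and*

$$K(\psi)=1/\cos\gamma=\sqrt{1+A/B}.$$

*For $\gamma=\pi/4$ the basis is orthonormal and $K(\psi)=\sqrt2$.*

**Proof**
We have $\sin\Omega\ge0$, $|\theta|\le\gamma$ and $\Psi(\pi)=e^{i\gamma}/\sqrt2$. Lemma 1 gives the value of $K(\psi)$.

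Write (5) as $\widehat{Sc}(x)=\sum_j\Psi(2^{-j}x)\mu_j(x)$, where $\mu_j(x)=2^{-j/2}m_j(2^{-j}x)$ has period $2^{j+1}\pi$. Up to null sets, $E_j=\{2^j\pi<|x|<2^{j+1}\pi\}$ is a fundamental domain for this period, and the $E_j$ partition the line. Define $g=\mu_j$ on $E_j$. Then $c\mapsto g/\sqrt{2\pi}$ is unitary from $\ell^2$ onto $L^2$. It remains to study the map $g\mapsto\widehat{Sc}$.

If $9\pi/8\le2^{-j}|x|\le7\pi/4$, only level $j$ contributes. There the map multiplies $g(x)$ by a number of modulus one.

The remaining frequencies form pairs $x_\pm=2^j(\pm\pi+y)$ with $|y|<\pi/8$, at which only levels $j$ and $j-1$ contribute. Each of $\mu_j$ and $\mu_{j-1}$ takes the same value at $x_+$ and $x_-$. For $y\ne0$, one point of the pair lies in $E_j$ and the other in $E_{j-1}$. So these two values are $g(x_+)$ and $g(x_-)$, in some order.

Put $a=\sin(\pi R(y)/2)$ and $b=\cos(\pi R(y)/2)$. The phase $\theta$ equals $\gamma$ on $[7\pi/8,9\pi/8]$ and $-\gamma$ on $[7\pi/4,9\pi/4]$. Using $R(-y)=1-R(y)$, we find

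$$\begin{pmatrix}\widehat{Sc}(x_+)\\\widehat{Sc}(x_-)\end{pmatrix}=\begin{pmatrix}ae^{i\gamma}&be^{-i\gamma}\\be^{-i\gamma}&ae^{i\gamma}\end{pmatrix}\begin{pmatrix}\mu_j(x_+)\\\mu_{j-1}(x_+)\end{pmatrix}.$$

This matrix has the orthogonal eigenvectors $(1,\pm1)$. Its eigenvalues have squared moduli $1\pm2ab\cos2\gamma$. These numbers, and also $1$, lie in $[2\sin^2\gamma,2\cos^2\gamma]$. Hence $g\mapsto\widehat{Sc}$ is invertible on $L^2$ with the stated bounds. ♢

### 4.2 Compact Support

As long as exact orthogonality is not required, the bound can be approached with compact support.

**Proposition 7** *Let $0<\beta<1$, $K>\sqrt{1+\beta}$ and $m\in\mathbb N$. There is a real $\psi\in C_c^\infty$ with at least $2m$ vanishing moments and $K(\psi)\le K$ which generates a dyadic Riesz basis with $A/B\ge\beta$.*

**Proof**
Choose $\gamma\le\pi/4$ with $\tan^2\gamma>\beta$ and $1/\cos\gamma\le K$, and start from (12). Let $f$ be the real Schwartz function with $\hat f=\Psi/x^{2m}$. Take a real, even $\chi\in C_c^\infty$ with $\chi(0)=1$ and $\hat\chi\ge0$, and put

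$$\psi_n=(-1)^m\frac{d^{2m}}{dt^{2m}}\big[f(t)\chi(t/n)\big].$$

Then $\Psi_n$ is $x^{2m}$ times the convolution of $\hat f$ with a non-negative function. Its values therefore stay in the closed convex cone $\{z:|z|\cos\gamma\le\operatorname{Re}z\}$, and $K(\psi_n)\le K$.

Moreover, $\psi_n\to\psi$ in the Schwartz space. As $\Delta_n=\Psi_n-\Psi$ vanishes at zero, $|\Delta_n(x)|\le\epsilon_n\min(|x|,x^{-2})$ with $\epsilon_n\to0$. The Cauchy–Schwarz inequality in (5) gives, for the synthesis operators,

$$\|S_n-S\|^2\le\sup_x\sum_j|\Delta_n(2^{-j}x)|\cdot\sup_x\sum_k|\Delta_n(x+2\pi k)|=O(\epsilon_n^2).$$

For large $n$, $S_n$ is thus invertible, with bounds whose ratio exceeds $\beta$. ♢

### 4.3 Decay of Orthonormal Wavelets

Exact orthogonality is more restrictive. It limits the decay even if we ask only that $W(0,s)$ be non-negative for all distributions. By (1), this means $\operatorname{Re}\Psi\ge0$.

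**Theorem 8** *Let $w\ge0$ be concave and non-decreasing on $[0,\infty)$. Consider the real, localized, dyadic orthonormal wavelets with $\int|\psi(t)|e^{w(|t|)}dt<\infty$. The following are equivalent:*

*(i) $\int_1^\infty w(t)t^{-2}dt<\infty$;*

*(ii) one of these wavelets has $K(\psi)=\sqrt2$;*

*(iii) one of these wavelets has $\operatorname{Re}\Psi\ge0$.*

Take $w$ linear and apply Lemma 1. It follows that $K(\psi)=\infty$ for every real dyadic orthonormal wavelet with compact support or exponential decay.

**Proof**
*(i) implies (ii).* Choose $q$ in Section 4.1 by (F4), applied to $w(t)+\sqrt t$. This $q$ is smooth. Let $\mathcal A$ consist of the Fourier transforms of functions in $L^1(e^{w(|t|)}dt)$. Since $w$ is subadditive, $\mathcal A$ is a Banach algebra under multiplication.

The inverse transform of $\theta$ is bounded by $C|\hat q(t)|$. That of $\Omega$ is bounded, and differentiating $\Omega$ shows that it is at most $C(|\hat q(t)|+|\hat q(2t)|)/|t|$ in modulus. Hence $\theta,\Omega\in\mathcal A$. Expanding in power series gives $e^{i\theta}\sin\Omega\in\mathcal A$, and so $\Psi\in\mathcal A$. Now apply Theorem 6 with $\gamma=\pi/4$.

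*(ii) implies (iii)* by Lemma 1.

*(iii) implies (i).* Suppose that the integral diverges. By Theorem 4, $\psi$ is not odd. Applying (F3) to its even part gives $\operatorname{Re}\Psi>0$ almost everywhere. We may thus write $\Psi=|\Psi|e^{i\vartheta}$ with $|\Psi|>0$ and $|\vartheta|<\pi/2$ almost everywhere.

We first derive an equation for this phase. By orthonormality, $T(x)$ is an isometry, so $h(x,y)=\Psi(x)\overline{\Psi(y)}$. For $x,y$ in one coset of $2\pi\mathbb Z$, (7) gives

$$p(x,y)=p(2x,2y)+\Psi(2x)\overline{\Psi(2y)}.$$

All three terms are positive semi-definite matrices on the coset. The left one has rank one by Lemma 3, so the last is a positive multiple of it. On the other hand, (7) gives $p(x,x+2\pi)=-\Psi(x)\overline{\Psi(x+2\pi)}$. Comparing phases, we see that $D(x)=\vartheta(2x)-\vartheta(x)$ satisfies

$$D(x+2\pi)\equiv D(x)+\pi\pmod{2\pi}.$$

Because $|D|<\pi$, this forces

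$$D(x+4\pi)=D(x),\qquad|D(x+2\pi)-D(x)|=\pi.\tag{13}$$

Next, let $g$ be a weak\* limit point in $L^\infty(\mathbb R)$ of the averages $g_N(x)=N^{-1}\sum_{n=0}^{N-1}\vartheta(2^nx)$. Since $|g_N(2x)-g_N(x)|\le\pi/N$, we have $g(2x)=g(x)$. Each function

$$\vartheta(x)-g_N(x)=-\frac1N\sum_{n=0}^{N-1}\ \sum_{0\le i<n}D(2^ix)$$

is $4\pi$-periodic, hence so is $f=\vartheta-g$. Now $D(x)=f(2x)-f(x)$, and $f(2x)$ has period $2\pi$. Thus (13) yields

$$|f(x+2\pi)-f(x)|=\pi.\tag{14}$$

For almost every $x$, all the values $f(2^nx)=\vartheta(2^nx)-g(x)$, $n\ge0$, lie in one *open* interval of length $\pi$. Doubling is ergodic on $\mathbb R/4\pi\mathbb Z$. So for almost every $x$ these values come arbitrarily close to both the essential infimum $f_-$ and the essential supremum $f_+$ of $f$. Hence $f_+-f_-\le\pi$.

By (14), $f_+-f_-=\pi$, and $f$ takes only these two values, each on a set of positive measure. By ergodicity again, almost every orbit takes both. Two numbers at distance $\pi$ cannot lie in an open interval of length $\pi$, so we have a contradiction. ♢

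## 5 Applications

We return to the critical orders and read them from one coefficient per octave of an orthonormal basis.

**Corollary 9** *Let $\psi$ be the wavelet (12) with $\gamma=\pi/4$, and put $W_j=W(0,2^{-j})$. Then $W_j\ge0$. For every real $r$ there are constants $0<c_r\le C_r<\infty$ such that, for all distributions,*

$$c_r\,\mathbb E\big[|X|^r;X\ne0\big]\le\sum_{j\in\mathbb Z}2^{jr}W_j\le C_r\,\mathbb E\big[|X|^r;X\ne0\big].\tag{15}$$

*Consequently,*

$$\lambda^+=\liminf_{j\to\infty}\frac{-\log_2W_j}{j},\qquad\lambda^-=\limsup_{j\to\infty}\frac{\log_2W_{-j}}{j},$$

*the second formula provided that $P[X=0]=0$.*

**Proof**
The function $\operatorname{Re}\Psi$ takes values in $[0,1]$. It is at least $1/2$ for $\pi\le|x|\le2\pi$ and vanishes unless $7\pi/8<|x|<9\pi/4$. So $\sum_j2^{jr}\operatorname{Re}\Psi(2^{-j}x)$ is comparable to $|x|^r$ for $x\neq0$. Taking expectations gives (15). Since $W_j\le1$, the two formulas follow from the root test. ♢

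For i.i.d. data $X_1,\dots,X_N$, the estimator $\widehat W_j=N^{-1}\sum_n\operatorname{Re}\Psi(2^{-j}X_n)$ is non-negative and unbiased, with variance at most $W_j/N$.

**Example: the phase matters.** Meyer's classical orthonormal wavelet, with transform $e^{-ix/2}\sin\Omega(|x|)$, has the same modulus as (12). Fix any position $k$. Its coefficient is $W(ks,s)=\mathbb E\,\zeta(sX)$, where

$$\zeta(x)=\sin\Omega(|x|)\cos\big((k+\tfrac12)x\big).$$

This function changes sign at $\pi$, and $\zeta(2\pi)<0$. For every sufficiently large $\alpha$ there is therefore an $x_0$ with $|x_0-\pi|<\pi/8$ and $\zeta(x_0)+2^{-\alpha}\zeta(2x_0)=0$.

Let $P[X=2^nx_0]=(1-2^{-\alpha})2^{-n\alpha}$ for $n\ge0$, so that $\lambda^+=\alpha$. At scale $2^{-j}$, $j\ge0$, only the atoms $n=j$ and $n=j+1$ contribute, and they cancel. Hence $W(k2^{-j},2^{-j})=0$ for all $j\ge0$: these coefficients miss the heavy tail entirely.

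## Discussion and Conclusions

For real, integrable wavelets satisfying (3), three conclusions can be drawn.

- The inequality of Gonçalvès and Riedi does not pass unchanged to a Riesz basis with integer dilation. Some generator must lose a factor of at least $\sqrt{1+A/B}$, because the generators cannot all be even.
- In the dyadic case nothing more need be lost. One orthonormal wavelet has the optimal constant $\sqrt2$ and decides, through (15), the existence of every moment of a distribution without an atom at zero. This includes the moments of critical order.
- A dyadic orthonormal wavelet with finite peak constant can have every concave decay rate allowed by the logarithmic integral, and no other. Compact support becomes possible as soon as $B/A$ may exceed one.

These results concern the grid $(kM^{-j},M^{-j})$ through the origin. Shifted or irregular grids and non-integer dilations are not treated here.
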